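\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Robust estimation in sparse linear models:\\ a short proof of the exact asymptotics by swapping coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing robust estimators in high dimensions requires their exact asymptotic error. For the $l_1$-penalized M-estimator with Gaussian design and $n/p\to\delta$, the main theorem of Bradic (2015) identifies this error with that of soft thresholding in Gaussian noise. We give a short proof. A stationary point of the state evolution supplies two explicit vectors, which we insert into Gordon's inequality. Two subgradient inequalities then determine the optimal value and the direction of the error, and swapping pairs of coordinates determines its length. There is no reduction to a scalar min--max problem, no curvature estimate and no smoothing. The result holds almost surely, for every convex Lipschitz loss, for every near-minimizer, and without moments of the noise. We also prove existence and uniqueness of the stationary point, and deduce that robust approximate message passing converges to the estimator whenever its state evolution converges to that point.
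\end{abstract}

\section{Introduction}

Data sets with many variables often contain gross errors as well, so one wants estimators that are both sparse and robust. In fixed dimension, robust losses are ranked by asymptotic variance \citep{H73}. When the dimension is comparable to the sample size, the classical variance formula fails \citep{K13,DM16}, and a penalty adds a bias that does not vanish. The ranking must then rest on the asymptotic mean squared error (AMSE).

The model is $Y=Ax_0+w$, with design $A\in\RR^{n\times p}$, signal $x_0\in\RR^p$ and noise $w\in\RR^n$. For a convex loss $\rho$ and $\lambda>0$, the estimator is any
\begin{equation}\label{eq:est}
\hat x(\lambda)\in\argmin_{x\in\RR^p}\mathcal L(x),\qquad
\mathcal L(x)=\sum_{i=1}^n\rho(Y_i-A_i^Tx)+\lambda\|x\|_1 .
\end{equation}
Theorem 3 of \citet{B15} gives the limit of $p^{-1}\sum_j\psi(\hat x_j,x_{0,j})$ for every pseudo-Lipschitz $\psi$. The efficiency comparisons of that paper rest on this theorem, and it is the one we prove.

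Two routes to such a formula are known. The first is that of \citet{BM12} for the Lasso, followed for robust losses by \citet{B15} and \citet{Hu20}. One tracks an approximate message passing algorithm and shows that its iterates approach $\hat x$. In \citet{B15} this involves a uniform quadratic expansion of the loss and lower bounds on singular values of data-dependent submatrices of $A$.

The second route, and the simplest known to us, combines the inequality of \citet{G85} with convex duality \citep{S13,TOH15}. The closest earlier work is \citet{TAH18}. They reduce Gordon's auxiliary problem to a random min--max problem in four scalars, pass to its limit, and obtain uniqueness of its minimizer from strict convexity of an expected Moreau envelope. This gives the squared error in probability. \citet{BK23} prove that the scalar equations are solvable, by way of a convex program in a Hilbert space. General test functions $\psi$ call for a further stability argument, developed for the squared loss by \citet{MM21} and \citet{CMW23} through local strong convexity of the auxiliary problem.

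We keep Gordon's inequality and omit the scalar reduction, the passage to the limit in an optimization problem, the uniqueness argument and the strong convexity. Instead of solving the auxiliary problem, we evaluate its objective at explicit vectors. By Cauchy--Schwarz, these rule out every error vector that points in the wrong direction. An error of the wrong length is ruled out by the following observation. Apart from one linear term, the auxiliary objective is symmetric in the coordinates of the dual vector. At the correct length, our dual vector is ordered like the coefficients of that term. At any other length a positive fraction of pairs is out of order, and swapping them raises the objective. Beyond Gordon's inequality, the only probabilistic tools are Gaussian integration by parts and the law of large numbers for finitely many averages.

We have not seen this use of the rearrangement inequality before. The other ingredients have precedents. Applying Gordon's inequality to a set of bad vectors, and comparing these with a soft-thresholded Gaussian vector, follows \citet{MM21}. Our two vectors are the ones suggested by the optimality conditions of the auxiliary problem, whose agreement with the message passing fixed point is worked out by \citet{MH26}.

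Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. In both $\RR^n$ and $\RR^p$ we write $\ip{a}{a'}=n^{-1}\sum_ia_ia_i'$ and $\|a\|=\ip aa^{1/2}$. Scalar functions act on vectors coordinatewise, $t_\pm=\max(\pm t,0)$, and $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. The variable $Z$ is standard normal and independent of everything else. A function $\psi$ is pseudo-Lipschitz if $|\psi(a)-\psi(a')|\le L(1+\|a\|_2+\|a'\|_2)\|a-a'\|_2$ for some $L$.

Section~\ref{sec:loss} gives the conditions, and Section~\ref{sec:ramp} the algorithm and its stationary equations. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. The proof of the main theorem consists of Section~\ref{sec:mainproof} and Gordon's inequality, Lemma~\ref{lem:gordon}.

\section{Robust Loss Functions and Effective Scores}\label{sec:loss}

For $b>0$, the proximal map and the effective score of $\rho$ are
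\[
\Prox(z,b)=\argmin_{r\in\RR}\bigl\{b\rho(r)+\tfrac12(r-z)^2\bigr\},\qquad
\Phi(z;b)=z-\Prox(z,b).
\]
The function $\Phi(\cdot\,;b)$ is nondecreasing and $1$-Lipschitz, whether or not $\rho$ is differentiable. We write $\Phi'$ for its almost everywhere derivative. The optimality condition for $\Prox$ reads
\begin{equation}\label{eq:sub}
\Phi(z;b)/b\in\partial\rho(\Prox(z,b)).
\end{equation}

\begin{example}
For the absolute deviation loss, $\Phi(z;b)$ is $z$ clipped to $[-b,b]$. For the quantile loss of level $a$, it is $z$ clipped to $[b(a-1),ba]$. For the Huber loss with corner $k$, it is $bz/(1+b)$ clipped to $[-bk,bk]$.
\end{example}

\noindent\textbf{Condition (R).} The loss $\rho:\RR\to[0,\infty)$ is convex, nonconstant and $k_0$-Lipschitz.

\medskip
\noindent\textbf{Condition (D).} The entries of $w$ are independent copies of a nonconstant random variable $W$, and are independent of $A$.

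\medskip
These are weaker than the conditions with the same names in \citet{B15}. By \eqref{eq:sub} and (R), $|\Phi(z;b)|\le k_0b$.

\medskip
\noindent\textbf{Condition (A).} The entries of $A$ are independent $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$. The empirical law of the deterministic vector $x_0$ converges weakly to the law of a variable $X_0$, and $\|x_0\|_2^2/p\to\EE X_0^2<\infty$.

\medskip
No sparsity is required. Convergence of the second moment is left implicit in \citet{B15}. It is necessary, being the case $\psi(x,y)=y^2$ of the theorem. Our proof does not use it when $\psi$ depends only on $x-y$, as for the AMSE.

\section{Robust Approximate Message Passing and Its Stationary Points}\label{sec:ramp}

Fix a constant $\omega>0$ and thresholds $\theta_t>0$, and put $q=\omega/\delta$. The robust approximate message passing (RAMP) algorithm of \citet{B15} starts from $x^0=0$, $z^0=Y$ and iterates
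\begin{equation}\label{eq:ramp}
x^{t+1}=\eta\bigl(x^t+q^{-1}A^T\Phi(z^t;b_t);\theta_t\bigr),\qquad
z^{t+1}=Y-Ax^{t+1}+\frac{\omega_t}{\omega}\Phi(z^t;b_t).
\end{equation}
Its scalars follow the state evolution, which starts from $\sigma_0^2=\EE X_0^2/\delta$ and determines $b_t,\tau_t,\omega_t,\sigma_{t+1}$ in turn by
\begin{equation}\label{eq:se}
\begin{aligned}
\EE\Phi'(W+\sigma_tZ;b_t)&=q,&\qquad q^2\tau_t^2&=\EE\Phi(W+\sigma_tZ;b_t)^2,\\
\omega_t&=\PP(|X_0+\tau_tZ|>\theta_t),& \delta\sigma_{t+1}^2&=\EE[\eta(X_0+\tau_tZ;\theta_t)-X_0]^2 .
\end{aligned}
\end{equation}
In \eqref{eq:ramp}, the scalars may be replaced by strongly consistent estimates.

The main theorem involves only the stationary form of these equations. We call $(\sigma,\tau,b,\theta)\in(0,\infty)^4$ a \emph{stationary point for $\lambda$} if, with
\begin{equation}\label{eq:omega}
\hat X=\eta(X_0+\tau Z;\theta),\qquad \omega=\PP(\hat X\ne0),\qquad q=\omega/\delta,
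\end{equation}
we have
\begin{equation}\label{eq:fp}
\delta\sigma^2=\EE(\hat X-X_0)^2,\quad
q^2\tau^2=\EE\Phi(W+\sigma Z;b)^2,\quad
q=\EE\Phi'(W+\sigma Z;b),\quad
\lambda=\frac{\theta q}{b}.
\end{equation}
In \citet{B15} the letter $\omega$ denotes both the fraction of nonzero entries of the signal and that of the fitted vector. The calibration of $\lambda$ in Lemmas 1 and 2 there uses the second meaning, which is \eqref{eq:omega}. Proposition~\ref{prop:exist}(ii) shows that the theorem cannot hold with any other value of $\omega$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Limiting distribution and mean squared error}\label{sec:amse}

Define the centered objective and its predicted minimum by
\[
\cC(x)=\frac{\mathcal L(x)-\mathcal L(x_0)}{n},\qquad
m=\EE\bigl[\rho(\Prox(W+\sigma Z,b))-\rho(W)\bigr]+\frac\lambda\delta\EE\bigl[|\hat X|-|X_0|\bigr].
\]
Since $\rho$ is Lipschitz and $\Phi$ is bounded, $m$ is finite whatever the tails of $W$.

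\begin{theorem}\label{thm:main}
Let Conditions {\rm(R)}, {\rm(D)} and {\rm(A)} hold. Let $(\sigma,\tau,b,\theta)$ be a stationary point for $\lambda$, and let $\psi:\RR^2\to\RR$ be pseudo-Lipschitz. Then, almost surely, for every choice of minimizers in \eqref{eq:est},
\begin{equation}\label{eq:limit}
\lim_{p\to\infty}\frac1p\sum_{j=1}^p\psi(\hat x_j(\lambda),x_{0,j})=\EE\,\psi\bigl(\eta(X_0+\tau Z;\theta),X_0\bigr).
\end{equation}
More precisely, for each $\epsilon>0$ there is $c>0$ such that, almost surely for all large $p$, the set $K_c=\{x:\cC(x)\le m+c\}$ is nonempty and
\[
\Bigl|\frac1p\sum_{j=1}^p\psi(x_j,x_{0,j})-\EE\psi(\hat X,X_0)\Bigr|<\epsilon\qquad\text{for all }x\in K_c .
\]
\end{theorem}

In particular the AMSE equals $\delta\sigma^2$. Formula \eqref{eq:limit} is Theorem 3 of \citet{B15}. Boundedness of $\|\hat x\|_2^2/p$, which is assumed there, is now a consequence.

\subsection{Existence and uniqueness of the stationary point}\label{sec:exist}

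Like the original statement, Theorem~\ref{thm:main} starts from a stationary point. The next result supplies one for every $\lambda$. Its density assumption is part of Condition (D) of \citet{B15}.

\begin{proposition}\label{prop:exist}
Let Conditions {\rm(R)}, {\rm(D)} and {\rm(A)} hold, and let $W$ have a bounded density $f$. Exclude the degenerate case in which both $X_0=0$ and $\rho(W)=\inf\rho$ almost surely.
\begin{itemize}
\item[(i)] Every $\lambda>0$ has exactly one stationary point.
\item[(ii)] Suppose that four positive numbers satisfy \eqref{eq:fp} with an arbitrary constant $q>0$, and that \eqref{eq:limit} holds with these numbers for all $\psi$. Then $q$ is given by \eqref{eq:omega}.
\end{itemize}
\end{proposition}

Part (i) overlaps with the results of \citet{BK23}, which cover general penalties. Our proof checks signs on the four sides of a rectangle and applies the Poincar\'e--Miranda theorem, a tool that \citet{TYR26} use for a different system of state equations.

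\subsection{Relationship to RAMP}\label{sec:conv}

\citet{B15} derives \eqref{eq:limit} from convergence of the algorithm, which is Theorem 2 there. Because Theorem~\ref{thm:main} covers near-minimizers, we can argue in the opposite direction.

\begin{theorem}\label{thm:ramp}
Let Conditions {\rm(R)}, {\rm(D)} and {\rm(A)} hold. As in \citet{B15}, let $\rho$ be piecewise $C^2$ and $\PP(X_0\neq0)>0$. Suppose that $(\sigma_t,\tau_t,b_t,\theta_t)$ converges to a stationary point for $\lambda$, and that RAMP is run with the corresponding $\omega$. Then, almost surely,
\[
\lim_{t\to\infty}\lim_{p\to\infty}\frac1p\|x^t-\hat x(\lambda)\|_2^2=0 .
\]
\end{theorem}

The iteration \eqref{eq:ramp} does not contain $\lambda$. It is the limit of the scalars that attaches a value of $\lambda$ to a run of the algorithm. Convergence of the scalars is a separate assertion in \citet[Lemma 4]{B15}, which we do not prove. It plays no part in Theorem~\ref{thm:main} or Proposition~\ref{prop:exist}.

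\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:amse}}\label{sec:mainproof}

An event holds \emph{with high probability} if its failure probabilities are summable in $p$. In this subsection, $\xi_p\to\xi$ and $\xi_p=\xi+o(1)$ mean that, for each $\epsilon>0$, we have $|\xi_p-\xi|\le\epsilon$ with high probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho^*$ be the convex conjugate of $\rho$, and let $I\subseteq[-k_0,k_0]$ be the interval on which it is finite. For $u\in\RR^p$ and $v\in I^n$, put
\[
F(u)=\frac\lambda n\bigl(\|x_0+u\|_1-\|x_0\|_1\bigr),\qquad
Q(v)=\frac1n\sum_{i=1}^n\bigl[v_iw_i-\rho^*(v_i)-\rho(w_i)\bigr].
\]
Then $\cC(x_0+u)=\sup_v\{-\ip v{Au}+F(u)+Q(v)\}$. Gordon's inequality compares this with $\sup_vH(u,v)$, where
\[
H(u,v)=\|u\|\ip gv-\|v\|\ip hu+F(u)+Q(v)
\]
and $g\in\RR^n$, $h\in\RR^p$ are standard Gaussian vectors, independent of each other and of $w$. Write
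\[
B=\{u:\|u\|\le2\sigma\},\qquad \Psi(u)=\frac1p\sum_j\psi(x_{0,j}+u_j,x_{0,j}),\qquad \Psi_*=\EE\psi(\hat X,X_0).
\]

\emph{Step 1: two explicit vectors.} Put $\kappa=\lambda/\theta=q/b$ and
\[
\bar u=\eta(x_0+\tau h;\theta)-x_0,\qquad \bar v=\Phi(w+\sigma g;b)/b .
\]
Let $\bar r=w+\sigma g-b\bar v$. By \eqref{eq:sub}, $\bar v_i\in\partial\rho(\bar r_i)$. Equivalently, $\bar r_i\in\partial\rho^*(\bar v_i)$ and $\rho^*(\bar v_i)=\bar v_i\bar r_i-\rho(\bar r_i)$. Hence
\[
Q(\bar v)=\frac1n\sum_i[\rho(\bar r_i)-\rho(w_i)]+b\|\bar v\|^2-\sigma\ip g{\bar v}.
\]
The law of large numbers, Gaussian integration by parts and \eqref{eq:omega}--\eqref{eq:fp} give
\begin{equation}\label{eq:lln}
\|\bar u\|\to\sigma,\qquad \|\bar v\|\to\kappa\tau,\qquad
\ip g{\bar v}\to\frac{\sigma q}{b}=\kappa\sigma,\qquad
\ip h{\bar u}\to\frac{\tau\omega}{\delta}=b\kappa\tau .
\end{equation}
Likewise $\|g\|^2\to1$, $\|h\|^2\to1/\delta$ and $\Psi(\bar u)\to\Psi_*$. The formula for $Q(\bar v)$ then gives $H(\bar u,\bar v)\to m$.

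These limits hold in the summable sense. Indeed $|\bar u_j|\le\tau|h_j|+\theta$ and $|\bar v_i|\le k_0$. So each average has independent summands whose centered versions $\xi_j$ have bounded $L^4$ norm, or, for $\Psi$, norm at most $C(1+|x_{0,j}|)$. Thus $\EE(\sum\xi_j)^4\le3(\sum\|\xi_j\|_{L^4}^2)^2=O(p^2)$, and deviations from the mean have probability $O(p^{-2})$. The means converge by (A) and (D).

\emph{Step 2: the value and the direction.} The vector $\bar r$ is a subgradient of $\sum_i\rho^*(v_i)$ at $\bar v$. By the definition of soft thresholding, $\kappa(\tau h-\bar u)$ is a subgradient of $\lambda\|\cdot\|_1$ at $x_0+\bar u$. Therefore
\[
Q(v)-Q(\bar v)\le\ip{b\bar v-\sigma g}{v-\bar v},\qquad
F(u)-F(\bar u)\ge\kappa\ip{\tau h-\bar u}{u-\bar u}.
\]
Substituting in $H$ gives
\begin{align*}
H(\bar u,v)-H(\bar u,\bar v)&\le b\ip{\bar v}{v-\bar v}-(\|v\|-\|\bar v\|)\ip h{\bar u}+(\|\bar u\|-\sigma)\ip g{v-\bar v},\\
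H(u,\bar v)-H(\bar u,\bar v)&\ge-\kappa\ip{\bar u}{u-\bar u}+(\|u\|-\|\bar u\|)\ip g{\bar v}+(\kappa\tau-\|\bar v\|)\ip h{u-\bar u}.
\end{align*}
By \eqref{eq:lln}, the last term in each line is $o(1)$, uniformly over $v\in I^n$ and $u\in B$. Also $\ip h{\bar u}=b\|\bar v\|+o(1)$ and $\ip g{\bar v}=\kappa\|\bar u\|+o(1)$. With the same uniformity,
\begin{align}
H(\bar u,v)&\le m-b\bigl(\|v\|\|\bar v\|-\ip v{\bar v}\bigr)+o(1)\le m+o(1),\label{eq:upper}\\
H(u,\bar v)&\ge m+\kappa\bigl(\|u\|\|\bar u\|-\ip u{\bar u}\bigr)-o(1).\label{eq:lower}
\end{align}

\emph{Step 3: the length.} Let $s=\|u\|$. As a function of $v$, $H(u,v)$ equals $\ip v{w+sg}$ plus terms that are invariant under permutations of the coordinates of $v$. Split the indices into pairs $(i,j)=(1,2),(3,4),\dots$, and swap $\bar v_i$ with $\bar v_j$ whenever this increases $H$. The total gain is
\[
\gamma_n(s)=\frac1n\sum_{(i,j)}\Bigl[(\bar v_i-\bar v_j)\bigl(w_i-w_j+s(g_i-g_j)\bigr)\Bigr]_- .
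\]
Adding it to \eqref{eq:lower} gives, uniformly over $u\in B$,
\begin{equation}\label{eq:key}
\sup_vH(u,v)\ge m+\frac\kappa2\Bigl\{\|u-\bar u\|^2-(\|u\|-\|\bar u\|)^2\Bigr\}+\gamma_n(\|u\|)-o(1).
\end{equation}
The term in braces is nonnegative. The function $\gamma_n$ is nonnegative and convex. Each of its summands vanishes at $s=\sigma$ because $\Phi$ is nondecreasing, and is therefore at most $2k_0|s-\sigma||g_i-g_j|$. As in Step 1, for fixed $s$ we get $\gamma_n(s)\to\gamma(s)$, where $\gamma(s)$ is half the mean of one summand.

We claim that $\gamma(s)>0$ for $s\ne\sigma$. With $\zeta_i=w_i+\sigma g_i$ and $a=(1-s/\sigma)(w_1-w_2)$, the first summand is the negative part of
\[
b^{-1}\bigl(\Phi(\zeta_1;b)-\Phi(\zeta_2;b)\bigr)\Bigl(a+\frac s\sigma(\zeta_1-\zeta_2)\Bigr).
\]
By (D), $a\ne0$ with positive probability. Fix such $w_1,w_2$. The function $\Phi$ is not constant, since $\EE\Phi'=q>0$, so it takes different values at some arbitrarily close points $\zeta_1,\zeta_2$. For close enough points, taken in the appropriate order, the product is negative. It stays negative in a neighborhood, and $(\zeta_1,\zeta_2)$ has a positive conditional density on $\RR^2$. This proves the claim.

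\emph{Step 4: conclusion.} Consider the deterministic compact set
\[
S=\bigl\{u\in B:\ \|u\|=2\sigma\ \text{ or }\ |\Psi(u)-\Psi_*|\ge\epsilon\bigr\}.
\]
By Cauchy--Schwarz, $\Psi$ is Lipschitz on $B$ for $\|\cdot\|$, uniformly in $p$. Since $\|\bar u\|\to\sigma$ and $\Psi(\bar u)\to\Psi_*$, there is $d\in(0,\sigma)$ such that, with high probability, $\bar u\in B$ and $\|u-\bar u\|\ge2d$ for all $u\in S$. Put
\[
c=\tfrac13\min\{\kappa d^2,\ \gamma(\sigma-d),\ \gamma(\sigma+d)\}>0 .
\]
Let $u\in S$. If $|\|u\|-\sigma|\le d$, the term in braces in \eqref{eq:key} is at least $3d^2-o(1)$. Otherwise, convexity and $\gamma_n(\sigma)=0$ give $\gamma_n(\|u\|)\ge\min_\pm\gamma_n(\sigma\pm d)\ge3c-o(1)$. Together with \eqref{eq:upper}, this shows that with high probability
\[
\min_{u\in S}\sup_vH(u,v)>m+2c,\qquad \min_{u\in B}\sup_vH(u,v)<m+c .
\]
Apply the two parts of Lemma~\ref{lem:gordon} conditionally on $w$, and integrate over $w$. By the Borel--Cantelli lemma, almost surely for all large $p$,
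\[
\min_{u\in S}\cC(x_0+u)\ge m+2c,\qquad \min_{u\in B}\cC(x_0+u)\le m+c .
\]
Thus the convex set $K_c-x_0$ meets $B$ and avoids $S$. As $S$ contains the boundary of $B$, this set lies in $B\setminus S$, which is the second assertion. Every minimizer belongs to $K_c$, so \eqref{eq:limit} follows by letting $\epsilon\to0$ along a sequence.
\end{proof}

\subsection{Proofs for Section \ref{sec:exist}}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
(i) Given $\alpha,\theta>0$, put $\tau=\theta/\alpha$. Define $q$ by \eqref{eq:omega}, and $\sigma$ and $b$ by the first and last equations of \eqref{eq:fp}. Abbreviate $\Phi=\Phi(W+\sigma Z;b)$. We need a common zero of the continuous functions
\[
f_1=\EE\Phi^2-q^2\tau^2=\EE\Phi^2-(b\lambda/\alpha)^2,\qquad
f_2=\sigma^2(\EE\Phi'-q)=\sigma\EE[Z\Phi]-q\sigma^2 .
\]

\emph{Small $\alpha$.} At $\alpha_0=\lambda/k_0$ we have $f_1\le0$, since $|\Phi|\le k_0b$.

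\emph{Small $\theta$.} At $\theta_0=\lambda/(2k_0\|f\|_\infty)$ we have $f_2\le0$, since $\EE\Phi'\le2k_0b\|f\|_\infty=q$.

\emph{Large $\alpha$.} Let $\theta\ge\theta_0$. The constants in this paragraph do not depend on $\alpha$ or $\theta$. Considering separately the events that $Z$ has the same sign as $X_0$ and the opposite sign, we get
\[
\delta\sigma^2\ge\tau^2\PP(Z>\alpha+1),\qquad \delta\sigma^2\ge\tfrac12\EE\min(X_0^2,\theta_0^2).
\]
By Markov's inequality, $\lambda\delta b=\theta\omega\le4\EE|X_0|+\alpha\tau\PP(|Z|>3\alpha/4)$. The ratio $\alpha\PP(|Z|>3\alpha/4)/\PP(Z>\alpha+1)^{1/2}$ is bounded, because $9/32>1/4$. Moreover, either $\EE|X_0|=0$ or $\sigma$ is bounded below. Hence $b\le C\sigma$.

Reflecting $\rho$ and $W$ leaves \eqref{eq:fp} unchanged, so we may choose $r$ and $a>0$ with $a\in\partial\rho(r)$. If $X_0=0$ almost surely, our hypothesis lets us also arrange $\PP(W\ge r)>0$. Since $\Phi(r+ab;b)=ab$,
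\[
\EE\Phi^2\ge a^2b^2\,\PP\bigl(Z\ge aC+(r-W)_+/\sigma\bigr).
\]
In both cases the probability is bounded below by a positive constant. So $f_1\ge0$ at some $\alpha_1>\alpha_0$, for all $\theta\ge\theta_0$.

\emph{Large $\theta$.} Let $\theta\to\infty$. All estimates in this paragraph are uniform over $\alpha\in[\alpha_0,\alpha_1]$. With $R=W+\sigma Z-\Phi$,
\[
f_2-f_1=\EE[\Phi\cdot(R-W)]+q\tau^2\bigl(q-\sigma^2/\tau^2\bigr).
\]
Since $X_0/\tau\to0$ in $L^2$, we have $\delta q\to\PP(|Z|>\alpha)=\EE[Z\eta(Z;\alpha)]$ and $\delta\sigma^2/\tau^2\to\EE\eta(Z;\alpha)^2$. The difference of these limits is $\alpha\EE|\eta(Z;\alpha)|>0$. So the second term is eventually at least a positive multiple of $\theta^2$. By \eqref{eq:sub} and (R),
\[
\Phi\cdot(R-W)\ge b[\rho(R)-\rho(W)]\ge-b\min\{\rho(W),\,k_0(\sigma|Z|+k_0b)\}.
\]
As $b,\sigma=O(\theta)$, dominated convergence shows that the first term is at least $-o(\theta^2)$. So $f_2-f_1\ge0$ at some $\theta_1>\theta_0$.

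Put $\chi=(\theta-\theta_0)/(\theta_1-\theta_0)$. On the rectangle $[\alpha_0,\alpha_1]\times[\theta_0,\theta_1]$, the function $f_1$ has opposite weak signs on one pair of opposite sides, and $f_2-\chi f_1$ on the other pair. The Poincar\'e--Miranda theorem says that two such continuous functions have a common zero. This proves existence.

By Theorem~\ref{thm:main}, all stationary points give the same law of $(\hat X,X_0)$. For $y\ge0$ we have $\PP(\hat X>y\mid X_0=x)=\PP(Z>(y+\theta-x)/\tau)$. This determines $\tau$ and $\theta$, and then $\sigma$, $q$ and $b$.

(ii) Mark the given numbers by primes. The last argument shows that $(\sigma',\tau',\theta')=(\sigma,\tau,\theta)$, so $q'/b'=q/b$. Put $V_b=\Phi(\cdot\,;b)/b$. By \eqref{eq:fp}, $V_b$ and $V_{b'}$ have the same second moment under the law of $W+\sigma Z$, which has a positive density. Monotonicity of $\partial\rho$ gives $(V_b-V_{b'})(b'V_{b'}-bV_b)\ge0$, so $V_{b'}$ lies everywhere between $V_b$ and $(b/b')V_b$. Hence $V_b=V_{b'}$. For $v\ne0$ interior to $I$, the level set $\{V_b=v\}$ is the nonempty compact set $\partial\rho^*(v)+bv$. Therefore $b'=b$ and $q'=q$.
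\end{proof}

\subsection{Proofs for Section \ref{sec:conv}}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}]
Let $N_t$, $M_t$ and $X^t$ be as in Lemma~\ref{lem:se}. We first show that $d_t=\EE(N_t-N_{t-1})^2\to0$, by a form of the correlation argument of \citet{Bo14} and \citet{BM12}. Let $d=\limsup d_t$. Choose a subsequence along which $d_{t+1}\to d$ and the laws of $(N_t,N_{t-1})$ and $(M_t,M_{t-1})$ converge, say to those of $(N,N')$ and $(M,M')$. By \eqref{eq:cov},
\begin{align*}
\delta d&=\EE[\eta(X_0+M;\theta)-\eta(X_0+M';\theta)]^2,\\
q^2\EE(M-M')^2&=\EE[\Phi(W+N;b)-\Phi(W+N';b)]^2 .
\end{align*}
Suppose $d>0$, so that $\EE(M-M')^2>0$. Apply Lemma~\ref{lem:herm} conditionally on $X_0$ in the first line and on $W$ in the second. Since $\eta$ is not affine, $\EE(\eta')^2=\delta q$ and $\EE(\Phi')^2\le\EE\Phi'=q$, we obtain
\[
d<q\,\EE(M-M')^2\le\EE(N-N')^2\le d .
\]
This is impossible, so $d_t\to0$.

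By \eqref{eq:ramp} and Lemma~\ref{lem:se}, almost surely,
\[
\lim_{p\to\infty}\cC(x^t)=\EE\Bigl[\rho\Bigl(W+N_t-\frac{\omega_{t-1}}\omega\Phi(W+N_{t-1};b_{t-1})\Bigr)-\rho(W)\Bigr]+\frac\lambda\delta\EE\bigl[|X^t|-|X_0|\bigr].
\]
The right side tends to $m$, because $d_t\to0$ and $\omega_t\to\omega$.

Fix $\epsilon>0$, and take $c$ from Theorem~\ref{thm:main} with $\psi(x,y)=(x-y)^2$. For each large $t$, almost surely for all large $p$, the convex set $K_c$ contains $x^t$, $\hat x$ and their midpoint. The parallelogram law gives
\[
\|x^t-\hat x\|_2^2=2\|x^t-x_0\|_2^2+2\|\hat x-x_0\|_2^2-4\bigl\|\tfrac12(x^t+\hat x)-x_0\bigr\|_2^2\le8\epsilon p .
\]
This proves the theorem with $\limsup_p$ in place of $\lim_p$. The inner limit exists by the triangle inequality, since $\|x^t-x^s\|_2^2/p$ converges for every $s$ and we may let $s\to\infty$.
\end{proof}

\subsection{Auxiliary Results}

The first lemma is the inequality of \citet{G85}, in the form given by \citet[Theorem 3]{TOH15}; see also Theorem 6.1 in the arXiv version of \citet{TAH18}. Its second half follows from the first by exchanging the minimum and the maximum.

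\begin{lemma}\label{lem:gordon}
Let $S\subset\RR^p$ be compact, $I$ an interval and $D:S\times I^n\to\RR$ continuous. Let $A$ have independent $\mathcal N(0,1/n)$ entries, and let $g,h$ be independent standard Gaussian vectors. Put
\[
\mathsf P=\min_{u\in S}\sup_{v\in I^n}\{-\ip v{Au}+D(u,v)\},\qquad
\mathsf G=\min_{u\in S}\sup_{v\in I^n}\{\|u\|\ip gv-\|v\|\ip hu+D(u,v)\}.
\]
Then $\PP(\mathsf P<t)\le2\PP(\mathsf G\le t)$ for all $t$. If $S$ is convex and $D$ is convex in $u$ and concave in $v$, then also $\PP(\mathsf P>t)\le2\PP(\mathsf G\ge t)$.
\end{lemma}

The cited statement covers compact $I$. In general, exhaust $I$ by compact intervals. The inner maxima are continuous in $u$ and increase, so their minima over the compact set $S$ increase to $\mathsf P$ and $\mathsf G$. Both inequalities pass to the limit. In our application $D=F+Q$ is continuous, because a closed convex function of one variable is continuous on its domain.

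The remaining lemmas are used only for Theorem~\ref{thm:ramp}. The next one is the state evolution theorem of \citet[Theorem 2 and Lemma 1(b),(c)]{BM11}, specialized to RAMP.

\begin{lemma}\label{lem:se}
Under the hypotheses of Theorem~\ref{thm:ramp}, there are centered Gaussian sequences $(N_t)$ and $(M_t)$, independent of $W$ and $X_0$, with variances $\sigma_t^2$ and $\tau_t^2$ and the following properties. With $X^0=0$ and $X^{t+1}=\eta(X_0+M_t;\theta_t)$,
\begin{equation}\label{eq:cov}
\delta\,\EE N_sN_t=\EE(X^s-X_0)(X^t-X_0),\qquad
q^2\,\EE M_sM_t=\EE\,\Phi(W+N_s;b_s)\Phi(W+N_t;b_t).
\end{equation}
Moreover, almost surely,
\begin{align*}
p^{-1}\textstyle\sum_j\psi(x^s_j,x^t_j,x_{0,j})&\to\EE\psi(X^s,X^t,X_0),\\
n^{-1}\textstyle\sum_i\varphi(z_i^s-w_i,z_i^t-w_i,w_i)&\to\EE\varphi(N_s,N_t,W),
\end{align*}
for every pseudo-Lipschitz $\psi$ and every Lipschitz $\varphi$ with $\varphi(0,0,\cdot)$ bounded.
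\end{lemma}

\begin{proof}
Use recursion (3.3) of \citet{BM11} with initial vector $-x_0$ and with
\[
f_t(y,x)=\eta(x-y;\theta_{t-1})-x,\qquad g_t(y,w)=-\Phi(w-y;b_t)/q .
\]
That result differs from ours in two ways. It assumes a second moment of the noise, and its correction coefficients are empirical averages, which converge to their population values.

Both differences are removed by continuity. In the variables $(x^t,z^t-w)$, each step is Lipschitz in the preceding iterate and locally Lipschitz in the scalars, since the operator norm of $A$ is almost surely bounded. The noise enters only through the bounded function $\Phi$. So, for fixed $t$, changing the scalars by $\epsilon$ and a fraction $\epsilon^2$ of the $w_i$ arbitrarily moves these variables by $O(\epsilon)$ in $\|\cdot\|$, uniformly in $p$. The two averages then also move by $O(\epsilon)$. Apply the cited result to the noise $w_i\mathbf 1\{|w_i|\le K\}$ and let $K\to\infty$. By induction on $t$, its limiting coefficients and covariances tend to those given by \eqref{eq:se} and \eqref{eq:cov}. The same bound allows strongly consistent estimates of the scalars in \eqref{eq:ramp}.
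\end{proof}

The last lemma is a standard form of the Gaussian Poincar\'e inequality.

\begin{lemma}\label{lem:herm}
Let $(N,N')$ be centered and jointly Gaussian with equal positive variances, and let $\varphi$ be Lipschitz. Then
\[
\EE[\varphi(N)-\varphi(N')]^2\le\EE[\varphi'(N)^2]\;\EE(N-N')^2 .
\]
The inequality is strict unless $\varphi$ is affine or $N=N'$ almost surely.
\end{lemma}

\begin{proof}
Scale to unit variance. Let $r$ be the correlation, and let $a_k$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. The two sides are $2\sum_k a_k^2(1-r^k)$ and $2\sum_k ka_k^2(1-r)$. Finally, $1-r^k<k(1-r)$ when $k\ge2$ and $-1\le r<1$.
\end{proof}

\end{document}
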